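# A Sharp Smoothness Threshold for the Limit Law of the Nearest Neighbor Estimate in Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the limit law of the centered $k$-nearest neighbor estimate of the nonlinearity in a Hammerstein system. The input and the disturbance are iid, the impulse response is summable, and the nonlinearity and the disturbance have finite variance. Let $k=\lfloor cn^\alpha\rfloor$, $0<\alpha<1$, and $1<q\le\infty$. The estimate is asymptotically normal almost everywhere, for all input densities in $L_q(0,1)$ and all bounded nonlinearities in the fractional Sobolev class $W^{s,p}(0,1)$, if and only if $sp\ge\alpha/[\alpha+2(1-\alpha)(1-1/q)]$. Below this threshold, one nonlinearity with all moments finite can produce, at every interior point, every convolution of the usual normal law as a subsequential limit. Under a second moment alone, the best almost everywhere bound on the variance is $o(k^{-1/2})$ rather than $O(k^{-1})$. The rate $n^{-2/3}$ conjectured for nonlinearities of bounded variation holds almost everywhere but fails for the mean integrated squared error.**

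***Index Terms*—Hammerstein system, nearest neighbor, asymptotic normality, almost everywhere convergence, Sobolev class, lower bound.**

## I. Introduction

A Hammerstein system is a static nonlinearity $m(\cdot)$ followed by a linear filter. With a white input, the nonlinearity is a regression function and can be recovered by local averaging [2]. Greblicki and Pawlak [1] used the $k$-nearest neighbor estimate $\widehat m(u)$ for this purpose; weighted versions are studied in [3]. They obtained consistency at continuity points for every input density, and a variance term $d/k$ that does not involve the shape of the density. At the end of their Section V they asked for the limit law of $\widehat m(u)-E\widehat m(u)$. They also conjectured that the mean squared rate $n^{-2/3}$ extends from Lipschitz nonlinearities to those of bounded variation.

For independent observations, asymptotic normality is proved in [4], [5, Chapter 14] and, in functional form, in [6]. These results assume continuity or smoothness at the point of estimation. Consistency needs nothing of the kind: it holds at almost every point for measurable regression functions [7]. See [8] for recent work on integrated consistency. The model in [1] admits every square integrable nonlinearity, so it is natural to ask how far into that model the normal law extends.

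We find the exact boundary on the Sobolev scale. For $k=\lfloor cn^\alpha\rfloor$ and input densities in $L_q$, $1<q\le\infty$, put

$$\gamma=\frac{\alpha}{\alpha+2(1-\alpha)(1-1/q)}.\tag{1}$$

The results are as follows.

- The normal law holds at each continuity point in the support, for every density (Theorem 2). It holds almost everywhere for every bounded $m\in W^{s,p}$ with $sp\ge\gamma$, the endpoint included (Theorem 3).
- There are a density in $L_q$ and a bounded nonlinearity, lying in all $W^{s,p}$ with $sp<\gamma$, for which no limit law exists at any interior point. If boundedness is relaxed to finiteness of all moments, every law $\mathcal N(0,d)*\nu$ can be made a subsequential limit at every such point (Theorem 4). No other limits are possible (Corollary 1).
- If $m(U)$ has a moment of order $r\ge2$, the variance is $o(k^{-1+1/r})$ almost everywhere, and this cannot be improved (Theorem 5).
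- The bounded variation conjecture is true almost everywhere and false for the integrated squared error (Theorem 6).

For the choice $\alpha=2/3$ recommended in [1] and $p=2$, the critical smoothness is $s=q/(4q-2)$. It equals $1/4$ for bounded densities and approaches $1/2$ as $q$ decreases to 1. Thus the validity of the limit law does depend on the shape of the input density.

The cause is the random edge of the averaging window. The window has probability about $k/n$, while its edge moves over a set of probability about $\sqrt k/n$. Lebesgue's theorem controls averages over the window, but not over this much thinner set.

Two older ideas are behind our argument. A random cutoff is known to give nonnormal limits for trimmed sums [9]–[11]. Averages over short intervals far from the base point are the subject of tangential convergence in harmonic analysis. They can diverge for bounded functions [12], [13], and fractional smoothness restores convergence [14], [15]. The example with all limit laws is in the spirit of Doeblin's universal laws [16, Section XVII.9].

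Section II states the problem, and Section III separates the effect of the dynamics. Section IV proves normality, and Section V gives the matching examples. Section VI treats bounded variation. Auxiliary lemmas are in the appendices.

## II. The System and the Estimate

The output of the system is

$$Y_t=m(U_t)+\sum_{j=1}^\infty\lambda_jm(U_{t-j})+\varepsilon_t .\tag{2}$$

The inputs $U_t$, $t\in\mathbb Z$, are iid with density $f$ and distribution $\mu$. The disturbances $\varepsilon_t$ are iid, independent of the input, with zero mean and variance $\sigma^2<\infty$. We assume throughout that $Em^2(U)<\infty$ and $A=\sum_{j\ge1}|\lambda_j|<\infty$.

We observe $(U_t,Y_t)$, $1\le t\le n$. Fix $u$, let $U_{(i)}$ be the $i$th nearest input to $u$, and let $t_i$ be its time index. The estimate is

$$\widehat m(u)=\frac1k\sum_{i=1}^kY_{t_i},$$

where $k=k_n$ always satisfies

$$k\to\infty,\qquad k/n\to0.\tag{3}$$

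Put

$$X_n(u)=\sqrt k\,\big(\widehat m(u)-E\widehat m(u)\big),\qquad d=\sigma^2+\operatorname{var}[m(U)]\sum_{j\ge1}\lambda_j^2 .$$

Neither quantity changes when a constant is added to $m$. The question is when

$$X_n(u)\Rightarrow\mathcal N(0,d)\quad\text{and}\quad k\operatorname{var}\widehat m(u)\to d.\tag{4}$$

Here $\Rightarrow$ denotes convergence in law, and $\mathcal N(0,0)$ is the point mass at zero.

For a function $g$, write

$$S_n(g)=\sum_{i=1}^kg(U_{(i)}),\qquad D_n(g)=\frac{S_n(g)-ES_n(g)}{\sqrt k}.$$

Let $T(v)=\mu([u-|v-u|,u+|v-u|])$. Then $T(U)$ is uniform on $[0,1]$, and $\{T\le t\}$ is an interval centered at $u$ of probability $t$. Put $\tau=T(U_{(k+1)})$ and let $Z$ be standard normal. We use three standard facts about order statistics, see [5].

- **(F1)** The vector $(t_1,\dots,t_k)$ is uniform over all choices of distinct indices and is independent of $(U_{(1)},\dots,U_{(k)})$. Given both vectors, the other $n-k$ inputs are iid from $\mu$ conditioned on $\{v:|v-u|>|U_{(k)}-u|\}$.
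- **(F2)** Given $\tau$, the $k$ nearest inputs, taken in random order, are iid from $\mu$ conditioned on $\{T\le\tau\}$.
- **(F3)** The variable $\tau$ is beta with parameters $k+1$ and $n-k$. Hence $E\tau^{-1}=n/k$, $E\tau^2=O(k^2/n^2)$, and $(n\tau-k)/\sqrt k\Rightarrow Z$.

For a bounded interval $I$, $0<s<1$ and $1\le p<\infty$, the class $W^{s,p}(I)$ consists of those $g\in L_p(I)$ for which

$$[g]_{s,p,I}^p=\int_I\int_I\frac{|g(x)-g(y)|^p}{|x-y|^{1+sp}}\,dx\,dy<\infty .$$

We omit $I$ when it is $(0,1)$. The letter $C$ denotes constants that may change from line to line.

## III. Separating the Dynamics

The inputs that select the times $t_i$ also drive the infinite sum in (2). The following coupling shows that this dependence is asymptotically negligible. No mixing condition is needed.

*Theorem 1:* Let $Em(U)=0$. On a suitable probability space,

$$\sqrt k\,\widehat m(u)=k^{-1/2}S_n(m)+G_n+R_n,\tag{5}$$

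where $G_n$ is independent of $S_n(m)$ and $\sup_uER_n^2\to0$. The law of $G_n$ does not depend on $u$, and $EG_n=0$, $EG_n^2\to d$, $G_n\Rightarrow\mathcal N(0,d)$.

*Proof:* Draw independently the vector $(U_{(1)},\dots,U_{(k)})$, the indices $t_1,\dots,t_k$, the disturbances, and an iid sequence $\{U_t'\}$ with law $\mu$. Let $B$ be the closed interval with center $u$ and radius $|U_{(k)}-u|$. Define the inputs as follows.

- Set $U_{t_i}=U_{(i)}$.
- For the other $t\in\{1,\dots,n\}$, set $U_t=U_t'$ if $U'_t\notin B$. Otherwise draw $U_t$ afresh from $\mu$ conditioned on the complement of $B$.
- For $t\le0$, set $U_t=U_t'$.

By (F1), the inputs have the required joint law.

Let $a_t=\mathbb 1(t\in\{t_1,\dots,t_k\})$, $b_t=m(U_t)-m(U_t')$, and $c_j=\sum_{i:t_i>j}\lambda_{t_i-j}$. Then (5) holds with

$$G_n=\frac1{\sqrt k}\Big(\sum_jc_jm(U_j')+\sum_{i=1}^k\varepsilon_{t_i}\Big),\qquad R_n=\frac1{\sqrt k}\sum_{1\le j<t\le n}\lambda_{t-j}a_tb_j .$$

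By construction, $G_n$ is centered and independent of $S_n(m)$, and its law is free of $u$.

Put $\rho(l)=\sum_{j\ge1}\lambda_j\lambda_{j+|l|}$, so that $\sum_{l\in\mathbb Z}|\rho(l)|\le A^2$. We have

$$\sum_jc_j^2=k\rho(0)+\sum_{i\ne i'}\rho(t_i-t_{i'}),\qquad E|\rho(t_i-t_{i'})|\le\frac{A^2}{n-1}.$$

Hence $k^{-1}\sum_jc_j^2\to\rho(0)$ in the mean, which gives $EG_n^2\to d$. Since $|c_j|\le A$, Lindeberg's theorem, applied conditionally on the indices, gives $G_n\Rightarrow\mathcal N(0,d)$.

The pairs $(a_t,b_t)$, $1\le t\le n$, are exchangeable. Both input sequences are iid, so $E(\sum_tb_t)^2\le4nEm^2(U)$. Lemma 1 in Appendix A therefore yields

$$ER_n^2\le CA^2\Big(Eb_1^2+\frac knEm^2(U)\Big).$$

Finally, $P\{U_1\ne U_1'\}\le k/n+E\mu(B)\le2k/n$, and both $U_1$ and $U_1'$ have law $\mu$. Integrability of $m^2(U)$ now gives $Eb_1^2\to0$, uniformly in $u$. ■

*Corollary 1:* Uniformly in $u$,

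$$\big(k\operatorname{var}\widehat m(u)\big)^{1/2}-\big(d+ED_n^2(m)\big)^{1/2}\to0.\tag{6}$$

The subsequential limit laws of $X_n(u)$ are exactly the laws $\mathcal N(0,d)*\nu$, where $\nu$ is a subsequential limit law of $D_n(m)$.

*Proof:* By (5), $X_n(u)=D_n(m)+G_n+R_n-ER_n$. This gives (6) and shows that every such convolution is a limit. Conversely, if $X_n(u)$ converges in law along a subsequence, then $D_n(m)$ is tight along it and has a convergent further subsequence. ■

## IV. Asymptotic Normality

By Corollary 1, (4) holds exactly when $ED_n^2(m)\to0$. For $r>0$ and $0<t\le1$, define

$$\omega_r(t)=\Big(\frac1t\int_{T\le t}|m(v)-m(u)|^r\mu(dv)\Big)^{1/r},$$

with the essential supremum when $r=\infty$. Lemma 2 in Appendix A states that, for $2\le r\le\infty$ and $k\le n/4$,

$$ED_n^2(m)\le Ck^{1/r}\omega_r^2(4k/n)+Ce^{-k/8}\sup_t\omega_2^2(t).\tag{7}$$

The last term tends to zero whenever $\omega_2$ is bounded near zero. By Lebesgue's differentiation theorem, this is the case at $\mu$-almost every $u$.

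*Theorem 2:* For every density $f$, (4) holds at each point of the support of $\mu$ at which $m$ is continuous.

*Proof:* The interval $\{T\le t\}$ shrinks to $u$ as $t\to0$, so $\omega_\infty(t)\to0$. Apply (7) with $r=\infty$. ■

Without continuity, the factor $k^{1/r}$ in (7) must be offset by a rate of decay of $\omega_r$.

*Theorem 3:* Let $k=O(n^\alpha)$, $0<\alpha<1$. Let $I$ be a bounded open interval and $f\in L_q(I)$, $1<q\le\infty$. If $m$ is bounded on $I$ and $m\in W^{s,p}(I)$ with $sp\ge\gamma$, then (4) holds at $\mu$-almost every $u\in I$.

*Proof:* Decreasing $s$ enlarges the class, so we may take $sp=\gamma<1$. Put

$$p^*=\frac p{1-\gamma},\qquad r=p^*\Big(1-\frac1q\Big).$$

By (1), $sr=\alpha/(2(1-\alpha))$.

Let $J_h=[u-h,u+h]$. At $\mu$-almost every $u\in I$ we have $\mu(J_h)\sim2hf(u)>0$ and $\|f\|_{L_q(J_h)}=O(h^{1/q})$ as $h\to0$. By Lemma 3 in Appendix B, also

$$\int_{J_h}|m(v)-m(u)|^{p^*}dv=o(h^{1+sp^*}).$$

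Hölder's inequality gives

$$\int_{J_h}|m(v)-m(u)|^rf(v)\,dv=o\big(h^{(1+sp^*)(1-1/q)+1/q}\big)=o(h^{1+sr}).$$

Thus $\omega_r^r(t)=o(t^{sr})$, and

$$\sqrt k\,\omega_r^r(4k/n)=o\big(n^{\alpha/2}\,n^{-(1-\alpha)sr}\big)=o(1).\tag{8}$$

If $r\ge2$, raise (8) to the power $2/r$ and use (7). If $r<2$, boundedness of $m$ gives $\omega_2^2(t)\le C\omega_r^r(t)$ for small $t$, and we use (7) with exponent 2. ■

*Remark 1:* Boundedness was used only for $r<2$. It can be dropped, for example, when $p\ge2$ and either $q=\infty$ or $\alpha\ge2/3$.

## V. Optimality of the Threshold

In this section the input lies in $[0,1]$ and

$$k_n=\lfloor cn^\alpha\rfloor,\qquad c>0,\quad0<\alpha<1,\tag{9}$$

unless stated otherwise.

*Theorem 4:* Let (9) hold and $1<q\le\infty$. For each of (a) and (b) below there are a density $f\in L_q(0,1)$ and a function $m$ with that property. In both cases $f\ge1/2$, with $f\equiv1$ if $q=\infty$, and $m$ belongs to every $W^{s,p}$ with $sp<\gamma$. The pair $(f,m)$ does not depend on the impulse response or on the disturbance.

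(a) We have $|m|\le1$. At every $u\in(0,1)$, the subsequential limits of $X_n(u)$ include both $\mathcal N(0,d)$ and a nonnormal law, and $\limsup k\operatorname{var}\widehat m(u)>d$.

(b) All moments of $m(U)$ are finite. At every $u\in(0,1)$ and for every probability law $\nu$ on the line, $\mathcal N(0,d)*\nu$ is a subsequential limit of $X_n(u)$.

The proof superposes combs of narrow teeth. Each comb is small in norm. Yet for every $u$ there is a sample size at which one edge of the window lies on a tooth and the other does not.

### A. One Comb

Fix a smooth positive density $f_*$ on $[0,1]$, with $f_*\equiv1$ if $q=\infty$. Fix a smooth function $\theta$ whose derivative vanishes outside $[-M,M]$, and let $\nu_\theta$ be the law of $\theta(Z)-E\theta(Z)$. Constants in this subsection may depend on $f_*$ and $\theta$.

Let $\eta=\eta_N\to0$ with $\eta_N\ge1/\log N$. For large $N$ define

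$$h=\frac{k_N}N,\qquad w=\frac{\sqrt{k_N}}N,\qquad\Delta=\eta h .$$

Then $w=o(\Delta)$ and $\Delta=o(h)$. The *nodes* are the points $x=j\Delta\in[\Delta,1-\Delta]$ with $j\equiv0,1$ or $3\pmod 7$.

If $q=\infty$, put $\kappa=2$, $\ell=Mw$ and $\widetilde f_N\equiv1$. If $q<\infty$, put $\kappa=1$ and

$$\ell=w\Big(\frac w\Delta\Big)^{1/(q-1)}\log N,\qquad\widetilde f_N(v)=\beta_N\Big(f_*(v)+\frac{Mw}\ell\sum_xK\Big(\frac{v-x}\ell\Big)\Big).$$

Here $K\ge0$ is smooth, even, supported in $[-1,1]$ and has integral 4, and $\beta_N$ is the normalizing constant. In this case $\ell=o(w)$. The added mass is $O(w/\Delta)$, so $\beta_N\to1$. The integral of the $q$th power of the added term is at most $C(w/\ell)^q\ell/\Delta=C(\log N)^{1-q}$. In both cases, therefore,

$$\|\widetilde f_N-f_*\|_q\to0,\qquad\widetilde f_N\ge(1-o(1))f_*.\tag{10}$$

Let $F$ be the distribution function of $\widetilde f_N$, and define the comb

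$$\phi_N(v)=\sum_xe_x\,\kappa\,\theta'\Big(\frac{\kappa(F(v)-F(x))}w\Big).$$

The signs $e_x=\pm1$ are arbitrary if $\theta$ is odd, and all equal 1 otherwise.

For large $N$ we have $|F(x\pm\ell)-F(x)|\ge Mw$. Hence the tooth at $x$ is supported in $[x-\ell,x+\ell]$, and the teeth are disjoint. Each has probability $O(w)$. Moreover $|\phi_N|\le C$ and $|\phi_N'|\le C/\ell$. For every $r\ge1$ it follows that

$$\int|\phi_N|^r\widetilde f_N\le C^r\frac w\Delta=\frac{C^r}{\eta\sqrt{k_N}}\to0.\tag{11}$$

Also $\|\phi_N(\cdot+y)-\phi_N\|_p\le C(\ell/\Delta)^{1/p}\min(1,|y|/\ell)$, whence

$$[\phi_N]_{s,p}^p\le\frac{C^p}{s(1-s)}\,\frac{\ell^{1-sp}}\Delta.\tag{12}$$

The definitions give $\Delta=N^{-(1-\alpha)+o(1)}$ and $\ell=N^{-(1-\alpha)/(1-\gamma)+o(1)}$. So (12) tends to zero when $sp<\gamma$, uniformly on compact sets of such pairs $(s,p)$.

*Proposition 1:* Let $m_*$ be Lipschitz on $[0,1]$ and let $J\subset(0,1)$ be compact. Compute $D_n$ at the point $u$ for the input density $\widetilde f_N$. There are integers $n=n(N,u)$ such that, as $N\to\infty$,

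$$n/N\to1,\qquad ED_n^2(m_*)\to0,\qquad D_n(\phi_N)\Rightarrow\nu_\theta .$$

The convergence is uniform in $u\in J$ and in the signs, the last limit being taken in the bounded Lipschitz metric.

*Proof:* It suffices to treat arbitrary sequences of points $u=u_N\in J$ and of signs. Here $\mu$ and $T$ refer to $\widetilde f_N$. This density is bounded away from zero, and every interval of length $\Delta$ has probability $O(\Delta)$.

*Choice of $n$.* Let $j_0$ be an integer nearest to $2u/\Delta$. The sets $j_0-\{0,1,3\}$ and $\{0,1,3\}$ differ modulo 7. Indeed, equality of their sums forces $j_0\equiv5$, and then the first set is $\{5,4,2\}$. So for one of the three residue classes, every node $x$ of that class has its mirror image $2u-x$ at distance at least $\Delta/2$ from all nodes.

Let $v_0>u$ satisfy $T(v_0)=h$, and take such a node $x\in[v_0,v_0+7\Delta]$. Then $t_0=T(x)=h+O(\Delta)\sim h$. Put $n=\lfloor(c/t_0)^{1/(1-\alpha)}\rfloor$. Then $n/N\to1$ and $k_n/n-t_0=O(1/N)=o(w)$. By (F3),

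$$Z_N=(\tau-t_0)/w\Rightarrow Z.$$

*The edge of the window.* Let $H(t)=\int_{T\le t}\phi_N\,d\mu$. We claim that, uniformly for bounded $z$,

$$H(t_0+wz)-H(t_0)=e_xw\big(\theta(z)-\theta(0)\big)+o(w).\tag{13}$$

Write $\{T\le t_0+wz\}=[2u-v,v]$. Then $|v-x|=O(w)=o(\Delta)$. As the right endpoint moves from $x$ to $v$, it meets only the tooth at $x$. The left endpoint meets neither a tooth nor a spike of the density. So the left side of (13) equals $e_xw(\theta(y)-\theta(0))$, where $y=\kappa(F(v)-F(x))/w$. There are three cases.

- If $q=\infty$, then $y=z$.
- If $q<\infty$ and $|v-x|\le\ell$, the left endpoint sweeps probability $O(\ell)$, so $z-y=O(\ell/w)=o(1)$.
- If $q<\infty$ and $|v-x|>\ell$, then $y$ and $z$ have the same sign and $|z|\ge|y|\ge M$, so $\theta(y)=\theta(z)$.

This proves (13).

*The limit.* The interval $\{T\le2h\}$ meets $O(h/\Delta)$ teeth, so

$$\int_{T\le2h}(|\phi_N|+\phi_N^2)\,d\mu=O(hw/\Delta)=o(h).$$

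By (F2), the conditional variance of $k^{-1/2}S_n(\phi_N)$ given $\tau$ therefore tends to zero in probability. Its conditional mean is

$$\frac{\sqrt kH(\tau)}\tau=\frac{\sqrt kH(t_0)}{t_0}+\frac{\sqrt k}\tau\big(H(\tau)-H(t_0)\big)+\sqrt kH(t_0)\Big(\frac1\tau-\frac1{t_0}\Big).$$

Since $\sqrt k\,w\sim h$ and $H(t_0)=o(h)$, the last term is $o_P(1)$. By (13), there are numbers $\xi_N$ such that

$$k^{-1/2}S_n(\phi_N)-\xi_N=e_x\theta(Z_N)+o_P(1)\Rightarrow\theta(Z).$$

Here we used that $-\theta(Z)$ and $\theta(Z)$ have the same law when $\theta$ is odd. By (15) in Appendix A, the left side has bounded variance. Being tight, it is bounded in mean square, so its mean tends to $E\theta(Z)$. Hence $D_n(\phi_N)\Rightarrow\nu_\theta$.

Finally, $|U_{(k+1)}-u|\le C\tau$, and (15) gives $ED_n^2(m_*)\le CE\tau^2\to0$. ■

### B. Superposition of Combs

*Proof of Theorem 4:* We first choose profiles $\theta_1,\theta_2,\dots$. For (a), alternate the zero function with one fixed odd nonconstant profile satisfying $0\le\theta'\le1/4$.

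For (b), observe that the laws $\nu_\theta$ are weakly dense among all laws. Any law is a limit of centered laws with compact support, because a small mass placed far away corrects the mean. Each of these is the law of a bounded function of $Z$. That function can be approximated in Gaussian mean by smooth functions of compact support. Take a countable dense family of the $\nu_\theta$ and list each of its profiles infinitely often.

Start from $f_0\equiv1$, $m_0\equiv0$ and $\epsilon_1=1/2$. At stage $j$, apply Subsection A with $f_*=f_{j-1}$, $m_*=m_{j-1}$, $\theta=\theta_j$ and $\eta=1/\log N$. Put

$$f_j=\widetilde f_{N_j},\qquad g_j=\phi_{N_j},\qquad m_j=m_{j-1}+g_j.$$

These functions are smooth. By (10)–(12) and Proposition 1, we can take $N_j\ge j$ so large that the following hold.

1. $\|f_j-f_{j-1}\|_q\le\epsilon_j$, $\min f_j>1/2$, and $\int|g_j|^jf_j\le\epsilon_j^j$.
2. $[g_j]_{s,p}\le2^{-j}$ whenever $1\le p\le j$ and $1/j\le sp\le\gamma-1/j$.
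3. For every $u\in[1/j,1-1/j]$ there is $n\in[N_j/2,2N_j]$ for which the law of $D_n(m_j)$ under $f_j$ is within $1/j$ of $\nu_{\theta_j}$.

In case (a), take $e_x=1$ if $m_{j-1}(x)\le0$ and $e_x=-1$ otherwise. Each tooth has height at most $1/2$. For large $N_j$, the function $m_{j-1}$ varies by at most $1/2$ across a tooth. Thus $|m_j|\le1$ by induction.

To finish the stage, let $B_j=1+\|m_j\|_\infty+\|g_j\|_\infty$ and choose $0<\epsilon_{j+1}\le\epsilon_j/2$ with

$$2\epsilon_{j+1}B_j^j\le\epsilon_j^j,\qquad\epsilon_{j+1}N_j^2B_j\le1/j.\tag{14}$$

The densities converge in $L_q$ to a density $f\ge1/2$, and $\|f-f_j\|_1\le2\epsilon_{j+1}$. By condition 1 and (14), $\int|g_j|^jf\le2\epsilon_j^j$. So $m=\sum_jg_j$ converges almost everywhere and in every $L_r(\mu)$, $r<\infty$, with $\int|m-m_j|f\le4\epsilon_{j+1}$. Set $m=0$ where the series diverges. Condition 2 gives $m\in W^{s,p}$ for all $sp<\gamma$.

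We now transfer condition 3 to the pair $(f,m)$. Let $n\le2N_j$.

- Replacing $f_j$ by $f$ changes the joint density of the $n$ inputs by at most $2n\epsilon_{j+1}$ in $L_1$.
- It changes the centering constant of $D_n(m_j)$ by at most $2n\epsilon_{j+1}\sqrt kB_j$.
- Replacing then $m_j$ by $m$ adds $D_n(m-m_j)$, whose mean absolute value is at most $2n\int|m-m_j|f\le8n\epsilon_{j+1}$.

By (14), condition 3 holds for $(f,m)$ with $C/j$ in place of $1/j$, where $C$ is absolute.

Consequently, at every $u\in(0,1)$, each limit point of the sequence $\nu_{\theta_j}$ is a subsequential limit law of $D_n(m)$. Corollary 1 gives (b).

In case (a) it gives the limits $\mathcal N(0,d)$ and $\mathcal N(0,d)*\nu_\theta$, with $\nu_\theta$ nondegenerate and compactly supported. The second law is not normal, since by Cramér's theorem every convolution factor of a normal law is normal [16, Section XV.8]. Its variance exceeds $d$, and Fatou's lemma completes the proof. ■

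*Remark 2:* Since $\gamma\to1$ as $q\to1$, no class $W^{s,p}$ with $sp<1$ guarantees (4) almost everywhere for all densities. If $sp>1$, then $m$ has a continuous version and Theorem 2 applies to every density.

*Remark 3:* In case (b), taking $\nu$ widely spread shows that $\liminf_nP\{|X_n(u)|\le C\}=0$ for every $C$ and every $u\in(0,1)$. No band of width $O(k^{-1/2})$ around the estimate then covers its own mean with probability bounded away from zero.

### C. The Order of the Variance

Taller teeth change the order of the variance.

*Theorem 5:* Let $2\le r<\infty$.

(a) For every density on the line, every sequence satisfying (3), and every $m$ with $E|m(U)|^r<\infty$,

$$\operatorname{var}\widehat m(u)=o(k^{-1+1/r})\quad\text{at }\mu\text{-almost every }u.$$

(b) Let (9) hold, let the input be uniform on $[0,1]$, and let $0<\zeta_n\to0$. There is $m\in L_r(0,1)$ such that

$$\limsup_{n\to\infty}\frac{\operatorname{var}\widehat m(u)}{\zeta_nk^{-1+1/r}}=\infty\quad\text{at every }u\in(0,1).$$

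*Proof:* Lebesgue's differentiation theorem gives $\omega_r(t)\to0$ at $\mu$-almost every $u$. So (a) follows from (6) and (7).

For (b), use Subsection A with $q=\infty$, a fixed nonconstant $\theta$, and

$$\eta_N=\max\Big(\frac1{\log N},\ \sup_{n\ge N/2}\zeta_n^{1/4}\Big).$$

Let $\psi_N=\eta_Nk_N^{1/(2r)}\phi_N$. By (11), $\|\psi_N\|_r\le C\eta_N^{1-1/r}\to0$.

Starting from $m_0=0$ and $N_0=1$, put $m_j=m_{j-1}+\psi_{N_j}$. By Proposition 1 and Fatou's lemma, we can take $N_j>N_{j-1}$ so large that two conditions hold. First, $\|\psi_{N_j}\|_r\le2^{-j}(2N_{j-1})^{-1/2}$. Second, each $u\in[1/j,1-1/j]$ admits $n\in[N_j/2,2N_j]$ with

$$\big(ED_n^2(m_j)\big)^{1/2}\ge\tfrac12\big(\operatorname{var}\theta(Z)\big)^{1/2}\,\eta_{N_j}k_n^{1/(2r)}.$$

The right side tends to infinity with $j$.

Let $m$ be the limit of $m_j$ in $L_r$. The Cauchy–Schwarz inequality gives $ED_n^2(g)\le n\|g\|_2^2$, so $ED_n^2(m-m_j)\le1$ for these $n$. By (6), along them $k\operatorname{var}\widehat m(u)$ is eventually at least a positive constant times $\eta_{N_j}^2k^{1/r}\ge\zeta_n^{1/2}k^{1/r}$. ■

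The case $r=2$ is the standing moment assumption of [1].

## VI. Nonlinearities of Bounded Variation

Theorem 1 also settles the conjecture of [1]. The answer depends on the loss. The negative part is the counterpart, for the present system, of the known inefficiency of linear smoothers on this class [17].

*Theorem 6:* Let $Em(U)=0$.

(a) If $m$ has bounded variation and $k=\lfloor cn^{2/3}\rfloor$, then for every density and $\mu$-almost every $u$,

$$\sqrt k\big(\widehat m(u)-m(u)\big)\Rightarrow\mathcal N(0,d),\qquad n^{2/3}E\big(\widehat m(u)-m(u)\big)^2\to d/c .$$

(b) Let the input be uniform on $[0,1]$, $m(u)=\operatorname{sgn}(u-1/2)$, and $d>0$. For every sequence satisfying (3),

$$\liminf_{n\to\infty}\sqrt n\,E\int_0^1\big(\widehat m(u)-m(u)\big)^2du\ge\sqrt{d/2}.$$

*Proof:* (a) At $\mu$-almost every $u$, the function $m$ is differentiable and $u$ is a Lebesgue point of $f$ with $f(u)>0$. At such a point,

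$$\int_{u-h}^{u+h}(m(v)-m(u))f(v)\,dv=m'(u)\int_{u-h}^{u+h}(v-u)(f(v)-f(u))\,dv+o(h^2)=o(h^2).$$

So $H(t)=\int_{T\le t}(m-m(u))\,d\mu$ satisfies $|H(t)|\le\epsilon t^2+C_\epsilon t^3$ on $[0,1]$ for every $\epsilon>0$. By (5), (F2) and (F3),

$$\sqrt k\big(E\widehat m(u)-m(u)\big)=\sqrt k\,E\{H(\tau)/\tau\}+ER_n=o(k^{3/2}/n)+o(1)\to0 .$$

Theorem 2 gives both assertions.

(b) The integral of $m$ with respect to $\mu$ over any interval centered at $u$ is at most $2|u-1/2|$ in absolute value. For $|u-1/2|\le k/(4n)$, (F2) and (F3) therefore give $|k^{-1}ES_n(m)|\le1/2$. By (5), the integrated squared bias is at least $(1-o(1))k/(8n)$. By (6), the integrated variance is at least $(1-o(1))d/k$. It remains to note that $k/(8n)+d/k\ge\sqrt{d/(2n)}$. ■

## VII. Final Remarks

The dynamics contribute only an independent normal component to the limit. Every departure from (4) comes from the nonlinearity near the edge of the window. For bounded nonlinearities and densities in $L_q$, $q>1$, such departures are excluded almost everywhere exactly when $sp\ge\gamma$.

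Some limits of the results should be noted. The threshold concerns the centered estimate and does not assert that the bias is negligible. The sample sizes at which the examples of Section V misbehave depend on the point $u$. The borderline case $sp=1$ with an unrestricted density is not decided here. Dependent inputs are not covered either, since the coupling in Theorem 1 uses independence.

## Appendix A

*Lemma 1:* Let $(a_t,b_t)$, $1\le t\le n$, $n\ge4$, be exchangeable, with $a_t\in\{0,1\}$, $\sum_ta_t=k$ and $Eb_1^2<\infty$. Put $\Sigma=\sum_tb_t$. Then, with an absolute constant $C$,

$$E\Big(\sum_{1\le j<t\le n}\lambda_{t-j}a_tb_j\Big)^2\le CA^2\Big(kEb_1^2+\frac{k^2}{n^2}E\Sigma^2\Big).$$

*Proof:* Expand the square as a sum over $(t,j,t',j')$. The terms in which two indices coincide have coefficients of total absolute value at most $4nA^2$. For each of them, the Cauchy–Schwarz inequality and exchangeability give

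$$|Ea_tb_ja_{t'}b_{j'}|\le Ea_1b_2^2\le\frac k{n-1}Eb_1^2 .$$

The terms with four distinct indices have coefficients of total absolute value at most $n^2A^2$, and they share the expectation $e=Ea_1a_2b_3b_4$. By exchangeability,

$$(n-2)(n-3)\,e=E\Big\{a_1a_2\Big[(\Sigma-b_1-b_2)^2-\sum_{j\ge3}b_j^2\Big]\Big\}.$$

The bracket is at most $3Q$ in absolute value, where $Q=\Sigma^2+\sum_jb_j^2$. Since $Q$ is symmetric in the indices,

$$Ea_1a_2Q=\frac{k(k-1)}{n(n-1)}EQ\le\frac{k^2}{n^2}E\Sigma^2+kEb_1^2.$$

Adding the two groups of terms proves the lemma. ■

*Lemma 2:* For $g\in L_2(\mu)$ and $k<n$,

$$ED_n^2(g)\le\frac1k\sum_{i=1}^kE\big(g(U_{(i)})-g(U_{(k+1)})\big)^2.\tag{15}$$

Moreover, (7) holds for $2\le r\le\infty$ and $k\le n/4$, with an absolute constant.

*Proof:* The Efron–Stein inequality [18, Theorem 3.1] states that $\operatorname{var}S\le\sum_tE(S-S^{(t)})^2$. Here $S$ is a square integrable function of independent variables, and $S^{(t)}$ is any square integrable function of all but the $t$th.

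Take $S=S_n(g)$, and let $S^{(t)}$ be the sum of $g$ over the $k$ nearest inputs after $U_t$ is deleted. The difference is $g(U_t)-g(U_{(k+1)})$ if $U_t$ is among the $k$ nearest, and zero otherwise. This proves (15).

With $g=m-m(u)$, it follows that

$$ED_n^2(m)\le\frac2k\sum_{i=1}^kEg^2(U_{(i)})+2Eg^2(U_{(k+1)}).\tag{16}$$

The density of $U_{(i)}$ with respect to $\mu$ is $nP\{\mathrm{Bin}(n-1,T(v))=i-1\}$. We split each expectation at $T=4k/n$.

On $\{T\le4k/n\}$, the first term of (16) contributes at most $8\omega_2^2(4k/n)\le8\omega_r^2(4k/n)$. Stirling's formula gives $\max_tP\{\mathrm{Bin}(n-1,t)=k\}\le C/\sqrt k$. By Jensen's inequality, the second term contributes at most

$$2\Big(\frac{Cn}{\sqrt k}\int_{T\le4k/n}|g|^rd\mu\Big)^{2/r}\le Ck^{1/r}\omega_r^2(4k/n).$$

For $r=\infty$ the final bound is immediate.

On $\{T>4k/n\}$, the binomial mean is at least $nT/2\ge2k$. Chernoff's bound gives

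$$P\{\mathrm{Bin}(n-1,T)\le k\}\le e^{-nT/16}\le e^{-k/8}e^{-nT/32}.$$

Since $\int_{T\le t}g^2d\mu\le t\sup\omega_2^2$ for all $t>0$, Fubini's theorem yields $n\int g^2e^{-nT/32}d\mu\le32\sup\omega_2^2$. This gives the second term of (7). ■

## Appendix B

The next lemma is a differentiation result of Calderón–Zygmund type [19]. We include its short proof.

*Lemma 3:* Let $m\in W^{s,p}(I)$, $sp<1$, and $p^*=p/(1-sp)$. At almost every $u\in I$,

$$\int_{u-h}^{u+h}|m(v)-m(u)|^{p^*}dv=o(h^{1+sp^*})\quad\text{as }h\to0.$$

*Proof:* The space $W^{s,p}(0,1)$ embeds continuously in $L_{p^*}(0,1)$ [20, Theorem 6.7]. Let $m_J$ be the Lebesgue average of $m$ over an interval $J$. On an interval of unit length, Jensen's inequality bounds $\|m-m_J\|_p$ by the seminorm. Rescaling, we obtain for all $J\subset I$

$$\|m-m_J\|_{L_{p^*}(J)}\le C[m]_{s,p,J}.\tag{17}$$

For $\delta>0$ let

$$V_\delta(x)=\int_{y\in I,\ |y-x|<\delta}\frac{|m(x)-m(y)|^p}{|x-y|^{1+sp}}\,dy .$$

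These functions are integrable and decrease to zero almost everywhere as $\delta\to0$. With $J_h=[u-h,u+h]$ and $2h<\delta$, we have $[m]_{s,p,J_h}^p\le\int_{J_h}V_\delta$. Lebesgue's theorem, applied for $\delta=1,1/2,1/3,\dots$, shows that $[m]_{s,p,J_h}^p=o(h)$ at almost every $u$.

Since $1/p-1/p^*=s$, (17) gives

$$\Big(\frac1h\int_{J_h}|m-m_{J_h}|^{p^*}\Big)^{1/p^*}=o(h^s).$$

In particular, $|m_{J_h}-m_{J_{h/2}}|=o(h^s)$. Summing over $h,h/2,h/4,\dots$ at a Lebesgue point of $m$ gives $|m_{J_h}-m(u)|=o(h^s)$, and the lemma follows. ■
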